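# Exact Limits of Low-Leakage Algorithms for Random DCOPs with Private Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed constraint optimization problems (DCOPs) model teams whose members hold their own costs. Learning-based solvers let each agent observe its local costs and publish little more than its assignments. We determine how good a solution any such method can reach on random instances with $n$ agents, a fixed domain size, i.i.d. bounded costs, and each cost table known to only one agent. Our bounds cover every algorithm whose messages, taken together, carry $o(n^2)$ bits of information about the costs, whatever its memory, computation or number of rounds. Quality is the saving over a random assignment, measured up to $o(n^{3/2})$.

When each table is held by its lower endpoint in a pseudo tree, one greedy pass is optimal among these algorithms. For asymmetric problems on a random graph of constant density, the best attainable saving is the value of a stochastic control problem. A constant number of rounds of local-cost feedback comes arbitrarily close to it, and it is at most $1/\sqrt2$ of the optimal saving. In the same random games, no such algorithm finds a mixed Nash equilibrium with average regret below a constant times $\sqrt n$. All of these barriers disappear with $O(n^2)$ bits.

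## 1 Introduction

In a distributed constraint optimization problem (DCOP) [Modi *et al.*, 2005], agents choose values so as to minimize a sum of costs that none of them sees in full. Privacy is one of the main reasons not to centralize such a problem. Asymmetric DCOPs [Grinshpoun *et al.*, 2013] make this explicit by giving each endpoint of a constraint its own private table.

Complete algorithms pass costs or bounds along a pseudo tree [Modi *et al.*, 2005; Petcu and Faltings, 2005]. Incomplete algorithms use local search [Zhang *et al.*, 2005] or sampling [Ottens *et al.*, 2017]. Deng *et al.* [2021] showed how far one can go by exchanging assignments alone. Their agents run regret-matching [Hart and Mas-Colell, 2000] on hindsight local costs, separately for each context, and store the regrets in neural networks. They report better solutions on random benchmarks than earlier methods. Their guarantees concern regret, however, and leave the main question open: with arbitrarily powerful learners, how good can the solution become while the costs stay local?

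Existing theory does not answer this question. For mean-field spin glasses, incremental message passing attains a value given by a stochastic control problem [Montanari, 2019; El Alaoui *et al.*, 2021]. Sharp barriers for such random objectives are known for Lipschitz algorithms [Huang and Sellke, 2025] and online algorithms [Bhamidi *et al.*, 2025], and a distributed learner need be neither. Average-case communication bounds are known for detecting planted structure [Chen and Grossman, 2019; Rashtchian *et al.*, 2021]. Communication bounds for equilibria use specially constructed games [Hart and Mansour, 2010; Babichenko and Rubinstein, 2017]. For random games, simulations and physics calculations indicate that particular learning rules are chaotic [Sanders *et al.*, 2018].

In this paper, we answer the question for private tables with i.i.d. bounded costs, including the uniform costs of the usual benchmark, and for every fixed domain size. Call an algorithm *low-leakage* if all its messages together carry $o(n^2)$ bits of information about the costs. Our contributions are as follows. (1) We prove a decoupling theorem: a low-leakage algorithm cannot bias the distribution of the agents' local cost vectors. (2) When ownership of the tables is acyclic, no low-leakage algorithm asymptotically beats one greedy pass. (3) For asymmetric DCOPs on random graphs of constant density, we find the exact limit of low-leakage algorithms. It is at most $1/\sqrt2$ of the optimal saving. (4) In the same instances, reaching a mixed equilibrium with average regret a small constant times $\sqrt n$ takes $\Theta(n^2)$ bits. To our knowledge, these are the first sharp limits on solution quality for DCOP algorithms with unrestricted computation, and (4) is the first tight communication bound for equilibria of random polymatrix games.

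The lower bounds require each table to be known to a single agent. They therefore apply to the scheme of Deng *et al.* when it is run on private costs, but not in its original setting, where both endpoints see each table. All proofs are in the appendix.

## 2 Backgrounds

In this section, we define the instances, the two ownership patterns and the class of algorithms. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.1 Random DCOPs with Private Constraints

There are $n$ agents, each with domain $\{1,\dots,d\}$, where $d\ge2$ is fixed. A public directed graph without loops describes ownership. Each arc $(i,j)$ carries a $d\times d$ table $f_{ij}$ known only to agent $i$. All entries are independent draws from a fixed bounded distribution with mean $\bar f$ and standard deviation $s>0$. The goal is to minimize the total cost of all arcs.

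Let $N=nd$, and let $\Delta_d$ be the probability simplex. A *profile* is a vector $x=(x_1,\dots,x_n)\in\Delta_d^n\subset\mathbb R^N$. It is an *assignment* if every $x_i$ is a vertex. Agent $i$'s data form the $d\times N$ matrix

$$w_i(a;j,b)=\begin{cases}(\bar f-f_{ij}(a,b))/s&\text{if }(i,j)\text{ is an arc},\\0&\text{otherwise.}\end{cases}$$

We also regard $w_i$ as a vector in $\mathbb R^{dN}$ and write $W$ for the matrix with these rows. Its entries are bounded by a constant $\Lambda$.

The *field* $h_i(x)=w_ix/\sqrt n\in\mathbb R^d$ is agent $i$'s hindsight local cost vector, centered, negated and rescaled. Define

$$\mathrm{val}(x)=\frac1n\sum_i\langle x_i,h_i(x)\rangle,\qquad \mathrm{reg}(x)=\frac1n\sum_i\max_a h_i(x)_a-\mathrm{val}(x).$$

The total cost of $x$ is $\bar f\cdot\#\{\text{arcs}\}-s\,n^{3/2}\,\mathrm{val}(x)$. So val is the normalized saving over a random assignment, which is the only part of the cost that an algorithm affects. Similarly, $s\sqrt n\,\mathrm{reg}(x)$ is the average amount by which an agent could lower its own cost by deviating.

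### 2.2 Pseudo Trees and Asymmetric Problems

An instance is *acyclic* if its directed graph is. This happens when each constraint is held by its lower endpoint in a pseudo tree. We write $\deg_i$ for the number of tables held by agent $i$.

An *asymmetric instance of density $p$*, with $p\in(0,1]$ fixed, has both arcs for every edge of the random graph $G(n,p)$. It is also a random polymatrix game, whose mixed Nash equilibria are the profiles with $\mathrm{reg}(x)=0$.

### 2.3 Protocols and Leakage

A *protocol* writes a finite number $T$ of bits on a public board. The board determines who speaks next. The speaker's bit may depend on the board, its own tables and its private coins. The output is a function of the final transcript $\Pi$. Point-to-point messages count as written on the board, so there are no secret channels.

A sequence of protocols is *low-leakage* if the mutual information satisfies $I(W;\Pi)=o(n^2)$, uniformly over the public graph. No bound is placed on $T$.

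Every protocol with $o(n^2)$ bits is low-leakage. So is every learning rule that runs for $o(n)$ rounds and has each agent announce a constant number of values per round. This includes context-based regret-matching with any function approximator, because the contexts are determined by the announced values.

## 3 Decoupling of Local Costs

In this section, we show that low-leakage protocols cannot steer the fields. Sect. 3.1 gives the general statement, and Sect. 3.2 applies it to pseudo trees.

### 3.1 The Decoupling Theorem

The usual information bound controls the bias of an average of $n$ independent terms only when $o(n)$ bits have been revealed [Russo and Zou, 2016]. In general this cannot be improved, since a trusted center could announce the optimal assignment in $O(n)$ bits. To reach $o(n^2)$, we must use the fact that each message comes from one agent.

Given $W$, the probability of a transcript is a product of one factor per agent. The posterior of $W$ is therefore a product $\bigotimes_i\mu_i$, and $\mu_i$ changes only when agent $i$ speaks.

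It is convenient to reveal each bit gradually. During the time interval $[k-1,k]$, start a Brownian motion at the conditional probability that bit $k$ is 1, and stop it on reaching $\{0,1\}$, with time rescaled to fit the interval. Its endpoint is bit $k$. At time $T$, draw $W$ from its posterior. This preserves the law of $(W,\Pi)$.

We call the concatenated process the *path* and write $(\mathcal F_t)$ for its filtration. The posterior at time $t$ is still a product $\bigotimes_i\mu_i(t)$. Each $\mu_i(t)$ is a continuous martingale that moves only while agent $i$ is speaking.

Let $\iota=\sqrt{-1}$. For $z\in\mathbb R^{dN}$, put

$$F(w,z)=\prod_k(1+\iota w_kz_k),\qquad \psi_i(t,z)=\mathbb E_{w\sim\mu_i(t)}F(w,z),\qquad v_i(z)=\sum_k z_k^2\,\mathbb E w_{ik}^2 .$$

The product $F$ comes from McLeish's [1974] proof of the martingale central limit theorem. Note that $\psi_i(0,z)=1$.

**Theorem 1.** *Consider a low-leakage protocol on any sequence of directed graphs, and fix $K$. Let $\mathcal A_n$ be a deterministic list of $e^{o(n)}$ pairs $(\sigma,u)$, where $\sigma\le T$ is a stopping time and $u_1,\dots,u_n$ are $\mathcal F_\sigma$-measurable complex numbers of modulus at most one. Choose $(\sigma,u)\in\mathcal A_n$ and $z\in\mathbb R^{dN}$ as functions of the complete path, with $|z|\le K$ and $\|z\|_\infty\to0$ uniformly. Then, in probability,*

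$$\frac1n\sum_i u_i\Big(e^{\iota\langle w_i,z\rangle+v_i(z)/2}-\psi_i(\sigma,z)\Big)\longrightarrow0 .$$

For $\sigma=0$, the theorem says that the fields of the output have the same Gaussian statistics as if the output had been fixed in advance. For general $\sigma$, it says that later messages cannot bias them relative to what is known at time $\sigma$.

### 3.2 Optimality of the Greedy Pass

In the *greedy pass* on an acyclic instance, an agent waits until its out-neighbors have chosen. It then announces the value that minimizes its own cost in that context. The pass uses $n\lceil\log_2d\rceil$ bits. Let $\gamma_d$ be the expected maximum of $d$ independent standard Gaussians.

**Theorem 2.** *On any sequence of acyclic instances, the assignment $x$ output by a low-leakage protocol satisfies*

$$\mathbb E\,\mathrm{val}(x)\le\gamma_d\,n^{-3/2}\sum_i\sqrt{\deg_i}+o(1).$$

*The greedy pass attains the right-hand side up to $o(1)$.*

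Raising the communication from $O(n)$ bits to any $o(n^2)$ therefore gains nothing at this scale.

## 4 Asymmetric Problems

In this section, ownership has cycles, so an agent cannot wait for all of its neighbors. We first determine the best attainable value and then turn to equilibria.

### 4.1 The Exact Threshold

An agent would like to learn its field before committing to a value. But the field becomes known only as the other agents commit. The following problem captures this trade-off. It is a simplex-valued form of the control problem of El Alaoui *et al.* [2021].

A *control* consists of:

- a random vector $X\in\Delta_d$, with $Q=\mathbb E|X|^2$;
- a filtration $(\mathcal G_q)_{0\le q\le Q}$;
- an adapted standard Brownian motion $B$ in $\mathbb R^d$ whose increments after time $q$ are independent of $\mathcal G_q$.

The control has *slack* $\varepsilon$ if

$$\mathbb E\big|X-\mathbb E[X\mid\mathcal G_q]\big|^2\le Q-q+\varepsilon\qquad\text{for all }q\le Q. \tag{1}$$

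It is *pure* if $X$ is always a vertex, in which case $Q=1$. The *value* of a pure control is $\mathbb E\langle X,B(1)\rangle$. Let $\alpha_d$ be the supremum of the values of pure controls with slack $0$.

Here $X$ represents a typical agent's final choice and $B(Q)$ its final field. Condition (1) says that the undecided part of the choice is no larger than the unrevealed part of the field.

**Theorem 3.** *Consider asymmetric instances of density $p$, and let $\varepsilon>0$.*

*(a) The assignment output by any low-leakage protocol satisfies $\mathrm{val}(x)\le\sqrt p\,\alpha_d+\varepsilon$ with high probability.*

*(b) Some protocol achieves $\mathrm{val}(x)\ge\sqrt p\,\alpha_d-\varepsilon$ with high probability in a number of rounds independent of $n$. In each round, every agent announces one value and observes only its own hindsight local cost vector.*

Thus the feedback used by Deng *et al.* suffices to match every low-leakage protocol on these instances.

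### 4.2 Equilibria

A mixed Nash equilibrium always exists, and one might hope that regret-driven learning settles near one. The next result rules this out for all low-leakage dynamics.

**Theorem 4.** *For each $d\ge2$ there is $r_d>0$ with the following property. On asymmetric instances of density $p$, the mixed profile output by any low-leakage protocol satisfies $\mathrm{reg}(x)\ge r_d\sqrt p$ with high probability.*

In particular, a learning rule in which players know only their own costs and observe the actions played needs $\Omega(n)$ rounds to reach a smaller average regret.

## 5 Comparison with the Optimum

We now measure what is lost by keeping the leakage low.

**Theorem 5.** *Fix $p\in(0,1]$. The maxima below are over assignments.*

*(a) On asymmetric instances of density $p$, $\liminf\mathbb E\max_x\mathrm{val}(x)\ge\sqrt{2p}\,\alpha_d$.*

*(b) On any acyclic orientation of $G(n,p)$ chosen without seeing the costs, the bound of Theorem 2 is $\frac23\gamma_d\sqrt p+o(1)$ with high probability, whereas*

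$$\liminf\mathbb E\max_x\mathrm{val}(x)\ \ge\ \sqrt p\,\alpha_d\ \ge\ \frac23\gamma_d\sqrt p\cdot\frac{1-d^{-3/2}}{1-d^{-1}} .$$

*(c) For every $\varepsilon>0$, $O(n^2)$ bits suffice to find, with high probability, an assignment whose val is within $\varepsilon$ of the maximum and a profile with $\mathrm{reg}\le\varepsilon$.*

**Results on pseudo trees.** With lower-endpoint ownership, low-leakage protocols fall short of the optimum for every domain size. Asymptotically they obtain at most 77.4% of the optimal saving for $d=2$, and at most 93.0% for $d=10$.

**Results on asymmetric problems.** They obtain at most a fraction $1/\sqrt2$ of the optimal saving, for every domain size, constant density and bounded cost distribution.

**Communication.** In both settings, $O(n)$ bits come arbitrarily close to the threshold. Passing it by a small constant takes $\Theta(n^2)$ bits, which is a constant amount per constraint.

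## 6 Conclusion

For random DCOPs with private tables, we found the exact quality attainable with $o(n^2)$ bits of leakage, both for acyclic ownership and for asymmetric problems of constant density. Better learners cannot pass these limits, and on the asymmetric problems they cannot reach equilibrium. Doing either requires disclosing an amount of information proportional to the size of the instance. Two cases remain open. When both endpoints know the same table, the posterior is no longer a product and our argument does not apply. On sparse graphs, our error term exceeds the possible saving.

## References

[Babichenko and Rubinstein, 2017] Y. Babichenko and A. Rubinstein. Communication complexity of approximate Nash equilibria. In *STOC*, 2017.

[Barnes *et al.*, 2020] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

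[Bhamidi *et al.*, 2025] S. Bhamidi, D. Gamarnik, and S. Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259, 2025.

[Bolthausen, 2014] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

[Catoni, 2007] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[Chatterjee, 2005] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[Chen and Grossman, 2019] L. Chen and O. Grossman. Broadcast congested clique: Planted cliques and pseudorandom generators. arXiv:1905.07780, 2019.

[Cuculescu, 1971] I. Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Analysis*, 1, 1971.

[Deng *et al.*, 2021] Y. Deng, R. Yu, X. Wang, and B. An. Neural regret-matching for distributed constraint optimization problems. In *IJCAI*, 2021.

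[El Alaoui *et al.*, 2021] A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Annals of Probability*, 49, 2021.

[Grinshpoun *et al.*, 2013] T. Grinshpoun, A. Grubshtein, R. Zivan, A. Netzer, and A. Meisels. Asymmetric distributed constraint optimization problems. *JAIR*, 47, 2013.

[Hart and Mansour, 2010] S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 69, 2010.

[Hart and Mas-Colell, 2000] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68, 2000.

[Huang and Sellke, 2025] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *Comm. Pure Appl. Math.*, 78, 2025.

[McLeish, 1974] D. L. McLeish. Dependent central limit theorems and invariance principles. *Annals of Probability*, 2, 1974.

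[Modi *et al.*, 2005] P. J. Modi, W.-M. Shen, M. Tambe, and M. Yokoo. Adopt: Asynchronous distributed constraint optimization with quality guarantees. *Artificial Intelligence*, 161, 2005.

[Montanari, 2008] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 19, 2008.

[Montanari, 2019] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. In *FOCS*, 2019.

[Ottens *et al.*, 2017] B. Ottens, C. Dimitrakakis, and B. Faltings. DUCT: An upper confidence bound approach to distributed constraint optimization problems. *ACM TIST*, 8, 2017.

[Petcu and Faltings, 2005] A. Petcu and B. Faltings. A scalable method for multiagent constraint optimization. In *IJCAI*, 2005.

[Rashtchian *et al.*, 2021] C. Rashtchian, D. P. Woodruff, P. Ye, and H. Zhu. Average-case communication complexity of statistical problems. arXiv:2107.01335, 2021.

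[Russo and Zou, 2016] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

[Sanders *et al.*, 2018] J. B. T. Sanders, J. D. Farmer, and T. Galla. The prevalence of chaotic dynamics in games with many players. *Scientific Reports*, 8, 2018.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Zhang *et al.*, 2005] W. Zhang, G. Wang, Z. Xing, and L. Wittenburg. Distributed stochastic search and distributed breakout. *Artificial Intelligence*, 161, 2005.

## Appendix: Proofs

We use one standard fact about random matrices [Vershynin, 2018, Sect. 4.4]. An $n\times O(n)$ matrix with independent, centered, uniformly bounded entries has norm $O(\sqrt n)$, both in $L^2$ and with high probability. The same holds for symmetric matrices with independent entries on and above the diagonal.

In particular, the adjacency matrix $A$ of $G(n,p)$ satisfies $\|A-p\mathbf 1\mathbf 1^\top\|=O(\sqrt n)$ with high probability. Also, for all $y\in\mathbb R^N$,

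$$\frac1n\sum_i|h_i(y)|^2\le\frac{d\,\|W\|^2|y|^2}{n^2}. \tag{2}$$

For $|y|^2\le n$, this gives the tightness and uniform integrability of fields used below.

### A.1 Proof of Theorem 1

The first lemma shows that a posterior close to the prior is sensitive to few directions. It parallels the Fisher information bounds of Barnes *et al.* [2020]. The random subset in its proof is borrowed from pinning arguments [Montanari, 2008].

**Lemma 1.** *Let $\nu=\bigotimes_k\nu_k$ be a product of centered laws on $[-\Lambda,\Lambda]$, let $\kappa=\mathrm{KL}(\mu\|\nu)<\infty$, and let $\psi(z)=\mathbb E_\mu F(w,z)$. There is a positive semidefinite matrix $C(\mu)$ with $\operatorname{tr}C(\mu)\le8\Lambda^2\kappa$ such that, for all $K$, all $|z|\le K$ and all real $\zeta$,*

$$\Big|\sum_k\zeta_k\partial_k\psi(z)\Big|^2\le c_K\,\zeta^\top C(\mu)\zeta,\qquad c_K=(1+4\Lambda^2K^2)e^{4\Lambda^2K^2}.$$

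*Proof.* Give the coordinates independent uniform labels $U_k\in[0,1]$, and let $S=\{k:U_k\le1/2\}$. Define $m_k=\mathbb E_\mu[w_k\mid S,w_{S\setminus k}]$.

For a set $J\not\ni k$, let $\kappa_k(J)=\mathbb E_\mu\mathrm{KL}(\mu(w_k\mid w_J)\|\nu_k)$. By convexity, this increases with $J$. The chain rule, applied in the order of the labels, gives

$$\kappa=\sum_k\mathbb E\,\kappa_k(\{j:U_j<U_k\})\ge\frac12\sum_k\mathbb E\,\kappa_k(S\setminus k).$$

The inequality keeps only the event $U_k>1/2$, which is independent of $S\setminus k$. Pinsker's inequality gives $\mathbb Em_k^2\le2\Lambda^2\mathbb E\kappa_k(S\setminus k)$. Hence $\mathbb E|m|^2\le4\Lambda^2\kappa$.

Put $F_J=\prod_{j\in J}(1+2\iota w_jz_j)$, so that $|F_J|\le e^{2\Lambda^2K^2}$. The average of $F_{S\setminus k}$ over $S$ is $\prod_{j\ne k}(1+\iota w_jz_j)$. Therefore

$$\partial_k\psi(z)=\iota\,\mathbb E[w_kF_{S\setminus k}]=\iota\,\mathbb E[m_kF_{S\setminus k}].$$

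Moreover, $|F_{S\setminus k}-F_S|\le2\Lambda|z_k|e^{2\Lambda^2K^2}$. It follows that

$$\Big|\sum_k\zeta_k\partial_k\psi(z)\Big|\le e^{2\Lambda^2K^2}\,\mathbb E\Big[|\langle m,\zeta\rangle|+2\Lambda K\Big(\sum_km_k^2\zeta_k^2\Big)^{1/2}\Big].$$

Take $C(\mu)=\mathbb E[mm^\top+\operatorname{diag}(m_k^2)]$ and apply Cauchy–Schwarz. ∎

Define the continuous matrix martingales $C_i(t)=\mathbb E[C(\mu_i(T))\mid\mathcal F_t]$. Since the posterior is a product, the expected divergences of the $\mu_i(T)$ from their priors sum to $I(W;\Pi)$. Hence

$$\sum_i\mathbb E\operatorname{tr}C_i(T)=o(n^2). \tag{3}$$

The function $\psi_i(t,\cdot)$ is a finite mixture of the possible functions $\psi_i(T,\cdot)$. Jensen's inequality and integration along a segment give, simultaneously for all $t$ and all $|z|,|z'|\le K$,

$$|\psi_i(t,z)-\psi_i(t,z')|^2\le c_K\,(z-z')^\top C_i(t)(z-z'). \tag{4}$$

We now prove the theorem. The main step blurs $z$ with a large random perturbation, as in PAC-Bayesian bounds [Catoni, 2007]. The perturbation hides most of the information in $z$, yet by (4) it barely changes the $\psi_i$.

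**Step 1: a fixed test vector.** Let $K_0=e^{\Lambda^2K^2/2}$, which bounds $|F(w,z)|$ for $|z|\le K$, and let $K_1=2(K_0+1)$. Fix a list entry $(\sigma,u)$, a phase $\omega\in\{\pm1,\pm\iota\}$ and a deterministic $z'$ of any length. Let $\tau_i$ be the first time that $|\psi_i(t,z')|=K_0+1$, or $T$ if there is none. Set

$$Y_i(z')=\operatorname{Re}\big[\omega u_i\big(\psi_i(\tau_i,z')-\psi_i(\sigma\wedge\tau_i,z')\big)\big].$$

Then $|Y_i|\le K_1$. Each $Y_i$ is the final value of a bounded continuous martingale that starts at zero and moves only while agent $i$ speaks. These martingales have zero covariations, so every nonempty product of distinct $Y_i$ has mean zero. By convexity, $e^{\lambda Y_i}\le\cosh(\lambda K_1)+Y_i\sinh(\lambda K_1)/K_1$. Multiplying over $i$ gives

$$\mathbb E\exp\Big(\lambda\sum_iY_i(z')\Big)\le e^{n\lambda^2K_1^2/2}. \tag{5}$$

**Step 2: the chosen test vector.** Now let $(\sigma,u)$ and $z$ be chosen from the path, and put

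$$Z=\frac1n\sum_iu_i\big(\psi_i(T,z)-\psi_i(\sigma,z)\big).$$

Choose $\omega$ so that $\operatorname{Re}(\omega Z)\ge|Z|/2$. Fix $R>0$, and let $\xi\sim\mathcal N(0,(R^2/n)I_{dN})$ be independent of everything else.

Given the path, the law of $z+\xi$ has divergence at most $nK^2/(2R^2)$ from that of $\xi$. The Donsker–Varadhan inequality gives

$$\lambda\,\mathbb E_\xi\sum_iY_i(z+\xi)\le\frac{nK^2}{2R^2}+\ln\sum_{(\sigma,u),\,\omega}\mathbb E_\xi\exp\Big(\lambda\sum_iY_i(\xi)\Big),$$

where the sum runs over all list entries and phases. Take expectations, apply Jensen's inequality and (5), and set $\lambda=1/R$. The result is

$$\mathbb E\,\frac1n\sum_iY_i(z+\xi)\le\frac{K^2+K_1^2}{2R}+o(1). \tag{6}$$

Fix $\eta\in(0,1)$ and let $K'=K+2Rd$. Call agent $i$ *good* if $|\xi|\le2Rd$ and $c_{K'}\sup_t\xi^\top C_i(t)\xi\le\eta^2$. The first condition holds with high probability. Given $\xi$, the process $\xi^\top C_i(t)\xi$ is a nonnegative martingale. By Doob's inequality, the second condition fails with probability at most $c_{K'}R^2\,\mathbb E\operatorname{tr}C_i(T)/(n\eta^2)$. By (3), the expected fraction of agents that are not good tends to zero.

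For a good agent, (4) gives $|\psi_i(t,z+\xi)-\psi_i(t,z)|\le\eta$ for all $t$. The level $K_0+1$ is thus never reached, and $Y_i(z+\xi)$ is within $2\eta$ of the $i$th summand of $n\operatorname{Re}(\omega Z)$. For every other agent, the difference is at most $2K_1$. By (6),

$$\limsup\tfrac12\,\mathbb E|Z|\le\frac{K^2+K_1^2}{2R}+2\eta .$$

Since $K_1$ does not depend on $R$ or $\eta$, we conclude that $\mathbb E|Z|\to0$.

**Step 3: from posteriors to fields.** Given the path, the variables $F(w_i,z)$ are independent and bounded, with means $\psi_i(T,z)$. So we may replace $\psi_i(T,z)$ by $F(w_i,z)$ in $Z$, with error $O(n^{-1/2})$ in $L^2$.

Expanding the logarithm gives

$$F(w_i,z)=\exp\Big(\iota\langle w_i,z\rangle+\tfrac12\sum_kw_{ik}^2z_k^2\Big)+O(\|z\|_\infty).$$

Finally, let $W'$ be the matrix with entries $w_{ik}^2-\mathbb Ew_{ik}^2$. Then

$$\frac1n\sum_i\Big|\sum_kw_{ik}^2z_k^2-v_i(z)\Big|\le\frac{\|W'\|}{\sqrt n}\,K\|z\|_\infty,$$

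which tends to zero in probability. ∎

### A.2 Proof of Theorem 2

Let $\delta_i=\deg_i/n$. For $\theta\in\mathbb R^d$, take $z=\theta\otimes x/\sqrt n$. Then $\langle w_i,z\rangle=\langle\theta,h_i(x)\rangle$. Because $x$ is an assignment, $v_i(z)=|\theta|^2\delta_i$.

Apply Theorem 1 with $\sigma=0$ and $u_i=\exp(\iota t\delta_i-|\theta|^2\delta_i/2)$, where $t\in\mathbb R$. For a uniformly random agent $I$, bounded convergence gives

$$\mathbb E\,e^{\iota t\delta_I+\iota\langle\theta,h_I(x)\rangle}-\mathbb E\,e^{\iota t\delta_I-|\theta|^2\delta_I/2}\to0 .$$

Consider any subsequence on which $\delta_I$ converges in law to some $\delta$. Along it, $h_I(x)$ converges in law to $\sqrt\delta\,g$, where $g$ is an independent standard Gaussian vector. By (2), it follows that

$$\mathbb E\max_ah_I(x)_a-\gamma_d\,\mathbb E\sqrt{\delta_I}\to0 .$$

The upper bound follows from $\langle x_i,h_i(x)\rangle\le\max_ah_i(x)_a$.

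In the greedy pass, the values of agent $i$'s out-neighbors are independent of $w_i$. The $d$ coordinates of $w_ix$ are therefore independent sums of $\deg_i$ standardized i.i.d. terms. By the central limit theorem and uniform integrability, their expected maximum is $\gamma_d\sqrt{\deg_i}+o(\sqrt n)$, uniformly in $i$. ∎

### A.3 From Protocols to Controls

**Lemma 2.** *Suppose a pure control has slack $\varepsilon$ and value $a$. Let $0<\rho<1$ with $\rho\ge\varepsilon$. Then some pure control has value $(1-\rho)^{3/2}a$, with the left side of (1) at most $\max\{0,\,1-q-(\rho-\varepsilon)\}$.*

*Proof.* Let $c=1-\rho$. At time zero, toss an independent coin and, with probability $\rho$, replace $X$ by a fixed vertex. Until time $c$, use the Brownian motion $\sqrt c\,B(q/c)$ and the filtration $\mathcal G_{q/c}$ enlarged by the coin. At time $c$, reveal $X$ and continue with an independent Brownian motion.

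The value becomes $c\sqrt c\,a$. The left side of (1) is at most $c(1-q/c+\varepsilon)$ for $q<c$, and is zero afterwards. ∎

**Lemma 3.** *Let a low-leakage protocol output a profile $x$ on asymmetric instances of density $p$. Let $E_n$ be events with $\limsup\Pr(E_n)>0$, and fix an integer $L\ge1$. There are a control with slack $1/L$ and outcomes in $E_n$, along a subsequence, for which the empirical law of $(x_i,h_i(x)/\sqrt p)$ converges to the law of $(X,B(Q))$, with bounded second moments.*

*Proof.* Pass to a subsequence, and fix graphs with $\|A-p\mathbf 1\mathbf 1^\top\|=O(\sqrt n)$ on which $E_n$ has conditional probability bounded away from zero. Let $z_{(j)}$ be the part of $z$ indexed by agent $j$. Then $v_i(z)=\sum_jA_{ij}|z_{(j)}|^2$, so

$$\frac1n\sum_i\big|v_i(z)-p|z|^2\big|=O(|z|\,\|z\|_\infty). \tag{7}$$

**Step 1: the directions that the messages have exposed.** Let $\widehat C(t)$ be the sum of the $d$ diagonal $N\times N$ blocks of $\frac1n\sum_iC_i(t)$. By (3), $\mathbb E\operatorname{tr}\widehat C(T)=o(n)$. Choose $\varepsilon_n\to0$ and $D_n=o(n)$ such that $\mathbb E\operatorname{tr}\widehat C(T)=o(\varepsilon_n^2D_n)$.

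We use the stopping construction of Cuculescu [1971]. Start with $V_0=\{0\}$ and $\sigma_0=0$. Let $\sigma_r$ be the first time $t\ge\sigma_{r-1}$ at which some unit vector $b\perp V_{r-1}$ has $b^\top\widehat C(t)b\ge\varepsilon_n^2$. Let $b_r$ be such a vector, chosen measurably, and put $V_r=V_{r-1}+\mathbb Rb_r$. Let $D$ be the number of vectors found, and set $\sigma_r=T$ for $r>D$.

By optional stopping and orthonormality,

$$\varepsilon_n^2\,\mathbb ED\le\mathbb E\sum_{r\le D}b_r^\top\widehat C(T)b_r\le\mathbb E\operatorname{tr}\widehat C(T).$$

So $D\le D_n$ with high probability, and we work on this event.

Let $1\le r\le D+1$. Suppose $|z|,|z'|\le K$ and $z-z'\in\mathbb R^d\otimes V_{r-1}^\perp$. We claim that

$$\frac1n\sum_i|\psi_i(\sigma_r,z)-\psi_i(\sigma_r,z')|^2\le4K^2d\,c_K\,\varepsilon_n^2. \tag{8}$$

If $\sigma_r=0$, the left side vanishes. Otherwise, $b^\top\widehat C(t)b<\varepsilon_n^2$ for all $t<\sigma_r$ and all unit $b\perp V_{r-1}$. By continuity, the weak inequality holds at $t=\sigma_r$. Write $z-z'=\sum_ae_a\otimes\zeta_a$. By Cauchy–Schwarz, the average of the quadratic forms in (4) is at most $d\sum_a\zeta_a^\top\widehat C(\sigma_r)\zeta_a$. This proves (8).

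**Step 2: decomposing the output.** We build increasing sets of coordinates $S_r$, starting from $S_0=\emptyset$. Let $y_r$ be the orthogonal projection of $x$ onto $V_r+\operatorname{span}\{e_k:k\in S_r\}$. To obtain $S_r$, begin with $S_{r-1}$, and keep adding any coordinate at which the current projection exceeds $n^{1/3}$ in absolute value.

After an addition, that coordinate of the projection agrees with $x$ and so lies in $[0,1]$. The squared norm of the projection thus grows by at least $(n^{1/3}-1)^2$. Since $|x|^2\le n$, we have $|S_D|\le2n^{1/3}$ for large $n$. By construction, $\|y_r\|_\infty\le n^{1/3}$. Set $y_{D+1}=x$.

For $1\le\ell\le L$, let $r_\ell\ge1$ be the first $r$ with $|y_r|^2\ge\ell|x|^2/L$. Put $y_\ell^-=y_{r_\ell-1}$ and $y_\ell^+=y_{r_\ell}$. Then

$$|y^-_\ell|^2\le\frac\ell L|x|^2,\qquad|x-y_\ell^+|^2\le\Big(1-\frac\ell L\Big)|x|^2. \tag{9}$$

Let $y_0^-=0$, $y_{L+1}^-=x$ and $\delta_k=y_k^--y_{k-1}^-$. The vectors $\delta_1,\dots,\delta_{L+1}$ are orthogonal and sum to $x$. For $k>\ell$, we have $\delta_k\perp V_{r_\ell-1}$.

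**Step 3: short descriptions.** A *description* consists of an index $r\le D_n+1$, a set $S$ of at most $2n^{1/3}$ coordinates, and a coefficient vector. The coefficient vector comes from a fixed $\eta_n\sqrt n$-net of the ball of radius $\sqrt n$ in dimension $\lceil D_n+2n^{1/3}\rceil$. If $\eta_n\to0$ slowly enough, there are $e^{o(n)}$ descriptions.

Each description specifies an $\mathcal F_{\sigma_r}$-measurable vector. If $r\le D$, apply the coefficients to the Gram–Schmidt basis of $b_1,\dots,b_r,(e_k)_{k\in S}$, ignoring unused coefficients. If $r>D$, take $x$. In particular, some description with index $r_\ell$ specifies a vector $\hat y_\ell$ with $|\hat y_\ell-y_\ell^+|\le\eta_n\sqrt n$.

**Step 4: independence of later fields.** Fix $\ell$ and vectors $\theta_k,\phi_k\in\mathbb R^d$. Set

$$u_i=\exp\Big(\iota\sum_{k\le\ell}\langle\phi_k,\hat y_{k,i}\rangle\Big),\qquad z=\sum_{k\le L+1}\frac{\theta_k\otimes\delta_k}{\sqrt{pn}},\qquad z'=\sum_{k\le\ell}\frac{\theta_k\otimes\delta_k}{\sqrt{pn}}.$$

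The pair $(\sigma_{r_\ell},u)$ belongs to a list of size $e^{o(n)}$, indexed by $\ell$-tuples of descriptions with nondecreasing indices. Both $z$ and $z'$ have bounded length and entries of size $O(n^{-1/6})$.

Apply Theorem 1 to each of them, and compare the results using (7) and (8). In probability,

$$\frac1n\sum_iu_ie^{\iota\langle w_i,z\rangle}-\exp\Big(-\sum_{k>\ell}\frac{|\theta_k|^2|\delta_k|^2}{2n}\Big)\,\frac1n\sum_iu_ie^{\iota\langle w_i,z'\rangle}\to0. \tag{10}$$

This also holds for $\ell=0$, with $\sigma=0$ and $u_i=1$.

**Step 5: the limit.** By a diagonal argument, choose outcomes in $E_n$ along which $\|W\|=O(\sqrt n)$ and (10) holds for all $\ell$ and all rational parameters. Pass to a subsequence on which $|x|^2/n\to Q$ and $|y_k^-|^2/n\to s_k$. By (2), we may also assume that the empirical law of

$$\big(x_i,\ (\hat y_{\ell,i})_\ell,\ (h_i(\delta_k)/\sqrt p)_k\big)$$

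converges to the law of some $(X,(Y_\ell),(Z_k))$. Note that $\mathbb E|X|^2=Q=s_{L+1}$.

By (10), the $Z_k$ are independent with laws $\mathcal N(0,(s_k-s_{k-1})I_d)$. Moreover, $(Z_k)_{k>\ell}$ is independent of $(Y_k,Z_k)_{k\le\ell}$ for every $\ell$.

Set $B(s_\ell)=\sum_{k\le\ell}Z_k$, and interpolate with independent Brownian bridges. Let $\mathcal G_q$ be generated by $B$ up to time $q$ and by those $Y_\ell$ with $s_\ell\le q$. The independence just shown makes the increments of $B$ after $q$ independent of $\mathcal G_q$.

Given $q$, take $\ell=\lfloor Lq/Q\rfloor$, with the convention $Y_0=0$. By (9), $s_\ell\le q$, so $Y_\ell$ is $\mathcal G_q$-measurable. By (9) and Fatou's lemma,

$$\mathbb E|X-Y_\ell|^2\le Q(1-\ell/L)\le Q-q+1/L.$$

This proves (1) with slack $1/L$. Finally, $h_i(x)=\sum_kh_i(\delta_k)$, so the limit of the rescaled fields is $B(Q)$. ∎

### A.4 Proof of Theorem 3

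**Part (a).** Suppose the events $E_n=\{\mathrm{val}(x)>\sqrt p\,\alpha_d+\varepsilon\}$ do not have probability tending to zero. For every $L\ge2$, Lemma 3 gives a pure control with slack $1/L$ and value at least $\alpha_d+\varepsilon$. Lemma 2 with $\rho=1/L$ yields $\alpha_d\ge(1-1/L)^{3/2}(\alpha_d+\varepsilon)$. Since $\alpha_d\le\gamma_d<\infty$, this is false for large $L$.

**Part (b).** The protocol follows the incremental idea of Montanari [2019]. By Lemma 2, we can take a pure control with value $a$ arbitrarily close to $\alpha_d$ such that, for some $\rho>0$,

$$\mathbb E\big|\mathbb E[X\mid\mathcal G_q]\big|^2\ge\min\{1,q+\rho\}\qquad\text{for all }q.$$

Set $q_{-1}=0$, and define recursively

$$M^\ell=\mathbb E[X\mid\mathcal G_{q_{\ell-1}}],\qquad q_\ell=\mathbb E|M^\ell|^2,\qquad H^\ell=B(q_\ell).$$

The $q_\ell$ increase strictly until $q_L=1$ for some $L$, and then $M^L=X$. The matrix $\mathbb E\langle M^k,M^\ell\rangle=q_{\min(k,\ell)}$ is nonsingular. It is also the covariance matrix of each coordinate of $(H^0,\dots,H^L)$.

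The increment $H^\ell-H^{\ell-1}$ is independent of $(M^{\le\ell},H^{<\ell})$. We may therefore sample the $M^\ell$ successively from their conditional laws and write

$$M^\ell=g_\ell(U,H^0,\dots,H^{\ell-1}). \tag{11}$$

Here the $g_\ell$ are Borel maps, and the seed $U$ is uniform on $[0,1]^{L+1}$ and independent of the $H^\ell$.

Approximate each $g_\ell$ in $L^2$ by a step function $\tilde g_\ell$ on boxes, with values in $\Delta_d\cap J^{-1}\mathbb Z^d$ for an integer $J$. Keep $\tilde g_L$ vertex-valued. Define $\tilde M^\ell=\tilde g_\ell(U,\tilde H^{<\ell})$ recursively, where $\tilde H$ is centered Gaussian, independent of $U$, with

$$\operatorname{Cov}(\tilde H^k,\tilde H^\ell)=\mathbb E\langle\tilde M^k,\tilde M^\ell\rangle\,I_d.$$

As the approximations improve, these covariances converge to the original ones. This follows by induction on $\ell$, because Gaussian laws converge in total variation when their covariances converge to a nonsingular limit. We may thus assume that the new covariance is nonsingular and that $\mathbb E\langle\tilde M^L,\tilde H^L\rangle$ is as close to $a$ as we wish.

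Give the agents deterministic seeds $U_i$ whose empirical law tends to the uniform law. In stage $\ell$, agent $i$ computes

$$m_i^\ell=\tilde g_\ell\big(U_i,\ h_i(m^0)/\sqrt p,\ \dots,\ h_i(m^{\ell-1})/\sqrt p\big).$$

Over $J$ rounds, it announces values with frequencies $m_i^\ell$. Averaging its local cost vectors over these rounds gives it $h_i(m^\ell)$. The output is $m^L$. The protocol uses $(L+1)J$ rounds and $O(n)$ bits, so it is low-leakage.

We show by induction that the empirical law of $(U_i,(h_i(m^k)/\sqrt p)_{k\le\ell})$ converges in probability to the law of $(U,\tilde H^{\le\ell})$. Assume this for $\ell-1$. The step functions are almost everywhere continuous, so $\langle m^j,m^k\rangle/n\to\mathbb E\langle\tilde M^j,\tilde M^k\rangle$ for $j,k\le\ell$. Now apply Theorem 1 and (7) with

$$\sigma=0,\qquad u_i=e^{\iota\langle\phi,U_i\rangle},\qquad z=\sum_{k\le\ell}\theta_k\otimes m^k/\sqrt{pn}.$$

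This gives convergence of the characteristic functions, which completes the induction. By (2), $\mathrm{val}(m^L)\to\sqrt p\,\mathbb E\langle\tilde M^L,\tilde H^L\rangle$ in probability. ∎

### A.5 Proof of Theorem 4

By Lemma 3, it suffices to find $L$ and $r_d>0$ such that every control with slack $1/L$ satisfies

$$\mathbb E\big[\max_aB(Q)_a-\langle X,B(Q)\rangle\big]>r_d. \tag{12}$$

Every control has $1/d\le Q\le1$. Take $\delta=1/L<1/d$ and $q=Q-\delta$. Let $X^*$ be the vertex at which $B(Q)$ is largest. Below, $c$ denotes positive constants that depend only on $d$.

With probability at least $c\sqrt\delta$, the two largest coordinates of $B(q)$ differ by at most $\sqrt\delta$. On that event, either one becomes the largest at time $Q$ if its increment exceeds all other increments by $\sqrt\delta$. This has conditional probability at least $c$. Hence

$$\big\|X^*-\mathbb E[X^*\mid\mathcal G_q]\big\|_{L^2}\ge c\,\delta^{1/4}.$$

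By (1), the same quantity for $X$ is at most $\sqrt{2\delta}$. Subtracting the conditional expectation is a contraction in $L^2$, so

$$\|X-X^*\|_{L^2}\ge\eta:=c\,\delta^{1/4}-\sqrt{2\delta}.$$

Fix $L$ large enough that $\eta>0$. Since $|X-X^*|^2\le2(1-\langle X,X^*\rangle)$, we obtain $\mathbb E[1-\langle X,X^*\rangle]\ge\eta^2/2$.

Let $G$ be the gap between the two largest coordinates of $B(Q)$. Because $Q\ge1/d$, there is $g>0$, depending only on $d$, with $\Pr(G<g)\le\eta^2/4$. The left side of (12) is at least

$$\mathbb E\big[G\,(1-\langle X,X^*\rangle)\big]\ge g\eta^2/4.$$

Take $r_d=g\eta^2/8$. ∎

### A.6 Proof of Theorem 5

**A Gaussian instance.** Let $\Gamma$ be an $N\times N$ matrix from the Gaussian orthogonal ensemble, with off-diagonal variance one. We first show that, with high probability,

$$\max_x\tfrac12x^\top\Gamma x\ge(\alpha_d-o(1))\,n^{3/2}. \tag{13}$$

We use the conditioning method of Bolthausen [2014]. Take the scheme (11), of value $a$, and give the agents i.i.d. seeds.

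In stage $\ell$, put $m_i^\ell=g_\ell(U_i,H_i^{<\ell})$. Let $b_0,\dots,b_\ell$ be the Gram–Schmidt basis of $m^0,\dots,m^\ell$, completed arbitrarily in case of linear dependence. Let $P_\ell$ project onto its span. With a fresh standard Gaussian vector $\zeta^\ell$, define

$$\chi^\ell=(I-P_\ell)\Gamma b_\ell+P_\ell\zeta^\ell,\qquad H_i^\ell=\sum_{k\le\ell}\sqrt{q_k-q_{k-1}}\;\chi_i^k .$$

Given the seeds and all earlier $\Gamma b_k$ and $\zeta^k$, the compression of $\Gamma$ to $\{b_0,\dots,b_{\ell-1}\}^\perp$ is again a Gaussian orthogonal ensemble. So the $\chi^\ell$ are i.i.d. standard Gaussian vectors, independent of the seeds, and $b_\ell^\top\Gamma b_\ell\sim\mathcal N(0,2)$. The agents' processes are therefore i.i.d. copies of (11).

Let $x=m^L$. By the law of large numbers, $c_\ell:=\langle x,b_\ell\rangle/\sqrt n\to\sqrt{q_\ell-q_{\ell-1}}$. For $k<\ell$, we have $b_\ell^\top\Gamma b_k=\langle b_\ell,\chi^k\rangle$. For $k\ge\ell$, the variable $\langle b_\ell,\chi^k\rangle=\langle b_\ell,\zeta^k\rangle$ is a standard Gaussian. Consequently,

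$$\tfrac12x^\top\Gamma x=n\sum_{k<\ell}c_kc_\ell\langle b_\ell,\chi^k\rangle+O_P(n)=\sqrt n\sum_kc_k\langle x,\chi^k\rangle+O_P(n)=(a+o_P(1))\,n^{3/2}.$$

This proves (13). The diagonal $d\times d$ blocks contribute only $O(n)$ in expectation. The negative part of the maximum also has expectation $O(n)$, by comparison with a fixed assignment. So with one standard Gaussian table per pair of agents, the expected maximum is at least $(\alpha_d-o(1))n^{3/2}$.

**General costs.** For each pair of agents, add its standardized tables, using zero for an absent edge. The resulting tables are independent, bounded and centered. Their covariance is $2pI$ in case (a) and $pI$ in case (b).

Following Chatterjee [2005], replace them one at a time by Gaussian tables of the same covariance in

$$\frac1{\beta n}\ln\sum_xe^{\beta n\,\mathrm{val}(x)}.$$

The third derivatives with respect to one table are $O(\beta^2n^{-5/2})$. By Taylor's theorem, the expectation changes by $O(\beta^2n^{-1/2})$ in total. The displayed quantity is within $(\ln d)/\beta$ of $\max_x\mathrm{val}(x)$. Letting $n\to\infty$ and then $\beta\to\infty$ proves (a) and the first inequality in (b).

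**An explicit control.** Let $\tau$ be uniform on $[1/d,1]$, independent of $B$ and known at time zero. Let $X$ be the vertex at which $B(\tau)$ is largest. Every point of $\Delta_d$ has squared norm at least $1/d$, so

$$\mathbb E\big|\mathbb E[X\mid\mathcal G_q]\big|^2\ge\Pr(\tau\le q)+\frac1d\Pr(\tau>q)\ge q.$$

The control therefore has slack zero. Its value is $\gamma_d\,\mathbb E\sqrt\tau=\frac23\gamma_d(1-d^{-3/2})/(1-d^{-1})$, which gives the second inequality in (b).

**The greedy value.** List the agents so that all arcs point backwards, and cut the list into $L$ nearly equal intervals. For every set $S$, the norm bound on $A$ gives $\big|A\mathbf 1_S-p|S|\mathbf 1\big|^2=O(n^2)$. Apply this to the $L$ prefixes. For all but $o(n)$ positions $k$, the $k$th agent then has out-degree $pk+O(n/L)$. Letting $L$ grow shows that $\sum_i\sqrt{\deg_i}=(\frac23\sqrt p+o(1))n^{3/2}$, which completes (b).

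**Part (c).** Each agent rounds its entries of $W$ to multiples of $\eta$, independently and without bias, and publishes them. For fixed $\eta$, this takes $O(n^2)$ bits. The error matrix has norm $O(\eta\sqrt n)$ with high probability. By the estimate (2) applied to that matrix, val and reg change by $O(\eta)$ uniformly over profiles. For small enough $\eta$, it suffices to output an optimal assignment and a mixed Nash equilibrium of the rounded instance. ∎
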